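# Spiral of Silence Revisited: A Short Proof of the Three-Region Result in the Bao–Liu Moderation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Liu (2025) show that, in their baseline model, removing toxic posts can encourage both ideological groups to post civil content, discourage both, or encourage the majority while discouraging the minority. They assume that at most two thirds of users are toxic. We give a short, self-contained proof of this result from two bounds on engagement and one use of the quotient rule. The proof needs no case analysis and works whenever the toxic share is below three quarters. This constant cannot be raised without restricting the other parameters. Under the same bound, moderation reduces each group's surviving toxic content. If toxic users are also split evenly between groups of unequal size and readers care about ideology, moderation widens the gap in expected reader utility per post.

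## 1 Introduction

> "… a wealth of information creates a poverty of attention …"
>
> — Herbert A. Simon (1971)

When a platform removes toxic posts, the attention they would have received goes to other posts. Their authors may not welcome it. A creator who expects approval gains from a larger audience, while one who expects hostility loses. Bao and Liu (2025) build a model around this observation. Their main result, Proposition 1, identifies three regions of affective polarization. In the middle region, a rule that ignores ideology makes the majority post more and the minority post less.

The intuition, which is theirs, rests on the claim that stricter moderation raises the reach of a surviving post. That claim needs proof. Moderation also shields toxic creators from hostile feedback, so they may respond by posting more. If they are numerous enough, reach falls.

Our argument has two ingredients. First, we write equilibrium reach in terms of two averages: the engagement received by all users, and the engagement received by toxic users. Second, we bound these averages crudely. The first exceeds $-1/2$ whenever the toxic share is below $3/4$, and the second is at most $3/4$ in absolute value. These bounds sign the derivative of reach for all remaining parameter values at once. Bao and Liu's proposition follows, with their assumption of a toxic share of at most $2/3$ relaxed to a share below $3/4$. An example shows that $3/4$ is the best uniform bound.

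We also apply the formula for reach to surviving toxic content, to reader welfare when toxic users are evenly split, and to other motives for toxic users. The main proof uses none of these extensions.

This note relates to two strands of literature. The first studies expression and attention. The term "spiral of silence" comes from Noelle-Neumann (1974), and Iyer and Katona (2016) model competition for attention among senders. The closest work is Bao and Liu (2025), to whom the model, the thresholds, the names of the regions and the economic mechanism are due. They report closed-form equilibrium solutions and place their proofs in an appendix. That appendix was not part of the text available to us, so we cannot compare the arguments line by line, and some steps may coincide. We know of no other proof, and we assume none of their results.

The second strand concerns aggregative games. Solving for one aggregate and then reading off individual behavior is a standard method (Acemoglu and Jensen, 2013). Camacho, Kamihigashi and Sağlam (2018) treat policy changes that move individuals in different directions while moving the aggregate in one. We borrow this viewpoint but need none of their theorems. Our contribution is the short estimate that signs the aggregate response, together with the sharp bound on the toxic share.

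Section 2 restates the model, Section 3 gives the main result, Section 4 contains the extensions, and Section 5 concludes. Proofs are in the Appendix. The whole proof of the main result is Appendix A.1.

## 2 Model

We use the baseline model of Bao and Liu (2025). There is a unit mass of users, each with an ideology $i\in\{A,B\}$ and a toxicity type $t\in\{T,NT\}$. The ideological groups have masses $\lambda_A=\frac12+\delta$ and $\lambda_B=\frac12-\delta$, where $\delta\ge0$. We write $-i$ for the group opposed to $i$.

Toxic users have total mass $x\in(0,1)$. A fraction $\tau_i\in(0,1)$ of them belongs to group $i$, with $\tau_A+\tau_B=1$. The type masses are
$$\lambda(i,T)=x\tau_i,\qquad \lambda(i,NT)=\lambda_i-x\tau_i .$$
Masses are nonnegative, which forces $\delta<\frac12$.

### 2.1 Content Consumption

A reader who sees a post obtains utility $U^r=-u+\varepsilon_r$, where $\varepsilon_r\sim U[-1,1]$ and
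$$u=\alpha\,\mathbf 1[\text{the post is from the opposing group}]+(1-\alpha)\,\mathbf 1[\text{the post is toxic}].$$
The weight $\alpha\in[0,1]$ measures affective polarization. The reader likes the post if $U^r\ge0$ and dislikes it if $U^r\le-\frac12$. Since $u\in[0,1]$, these events have probabilities $(1-u)/2$ and $(1+2u)/4$.

### 2.2 Content Creation and Moderation

A creator values a like at $1$ and a dislike at $\omega\in[-1,0)$. Both probabilities above are affine in $u$. The expected engagement of a post of type $(i,t)$ therefore depends only on the mean $d(i,t)$ of $u$ across readers:
$$E(i,t)=\frac{1-d(i,t)}2+\omega\,\frac{1+2d(i,t)}4,\qquad d(i,t)=\alpha\lambda_{-i}+(1-\alpha)\mathbf 1[t=T]. \tag{1}$$
In Bao and Liu's notation, $E=NE^{in}+NE^{out}$.

The platform removes a share $\beta\in[0,1]$ of toxic posts, so the survival rates are $S(NT)=1$ and $S(T)=1-\beta$. If a share $P_c(i,t)$ of each type posts, the volume of surviving content and the reach of a surviving post are
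$$V=\sum_{i,t}\lambda(i,t)S(t)P_c(i,t),\qquad R=1-V .$$
A user posts when $U^c(i,t)=S(t)\,R\,E(i,t)+\varepsilon_c$ is positive, where $\varepsilon_c\sim U[-1,1]$.

### 2.3 Equilibrium Concept

An equilibrium is a vector of shares $P_c^*(i,t)\in[0,1]$ such that $P_c^*(i,t)=\Pr[U^c(i,t)>0]$ for all four types, with $R$ computed from those same shares. Primes denote derivatives in $\beta$, taken one-sidedly at $\beta=0$ and $\beta=1$.

## 3 Analysis

Define mean engagement among all users and among toxic users:
$$\bar E=\sum_{i,t}\lambda(i,t)E(i,t),\qquad \bar E_T=\sum_i\tau_iE(i,T).$$
Neither depends on $\beta$.

**Lemma 1 (Moderation Raises Reach).** *There is a unique equilibrium. Its reach is*
$$R=\frac{1+\beta x}{D},\qquad D=2+\bar E-x\beta(2-\beta)\bar E_T>0, \tag{2}$$
*and*
$$R'=\frac{x}{D^2}\Big[\,2+\bar E+(2-2\beta-x\beta^2)\,\bar E_T\Big]. \tag{3}$$
*If $x<\frac34$, then $R'>0$ for every $\beta\in[0,1]$.*

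The bracket in (3) is positive because $2+\bar E$ exceeds $\frac32$, while the last term is at most $\frac32$ in absolute value. The first fact has a simple reason. A random reader and a random creator disagree with probability at most $\frac12$, and the creator is toxic with probability $x$. So the average post cannot be very unpopular.

Non-toxic creators feel moderation only through reach. They therefore post more exactly when their expected engagement is positive. This happens for group $B$ and group $A$, respectively, when $\alpha$ is below
$$\underline\alpha=\frac{2+\omega}{(1+2\delta)(1-\omega)}\qquad\text{and}\qquad \bar\alpha=\frac{2+\omega}{(1-2\delta)(1-\omega)} .$$

**Proposition 1 (Spiral of Silence Equilibrium).** *Let $x<\frac34$. For all $\beta\in[0,1]$ and $\tau_A\in(0,1)$,*
$$\operatorname{sign}\frac{\partial P_c^*(A,NT)}{\partial\beta}=\operatorname{sign}(\bar\alpha-\alpha),\qquad \operatorname{sign}\frac{\partial P_c^*(B,NT)}{\partial\beta}=\operatorname{sign}(\underline\alpha-\alpha).$$
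*In particular:*

*(a) Universal Suppression. For $\alpha>\bar\alpha$, both derivatives are strictly negative.*

*(b) Universal Empowerment. For $\alpha<\underline\alpha$, both derivatives are strictly positive.*

*(c) Polarized Creation. For $\underline\alpha\le\alpha\le\bar\alpha$, the derivative is nonnegative for group $A$ and nonpositive for group $B$.*

Restricted to $x\le\frac23$, statements (a)–(c) are Proposition 1 of Bao and Liu (2025).

## 4 Extension

### 4.1 The Bound on the Toxic Share

**Proposition 2 (Sharpness).** *Let $x\ge\frac34$, $\alpha=\delta=0$, $\tau_A=\frac12$ and $\omega=-1$. Then conclusion (b) of Proposition 1 fails at $\beta=0$, although $\alpha<\underline\alpha$.*

In this example, toxic creators are numerous and expect strongly negative feedback. For $x>\frac34$, a little moderation draws so many of them into posting that reach falls.

### 4.2 Toxic Content and Reader Welfare

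Let $W_i$ be the expected utility of a group-$i$ reader from one post drawn uniformly from the surviving content. These are the exposure probabilities of Bao and Liu's Section 4.1 with personalization switched off.

**Proposition 3 (Toxic Supply and the Welfare Gap).** *Let $x<\frac34$ and $\beta\in[0,1]$.*

*(a) For each group $i$, $\partial[(1-\beta)P_c^*(i,T)]/\partial\beta<0$.*

*(b) If also $\tau_A=\tau_B=\frac12$, $\alpha>0$ and $\delta>0$, then $\partial(W_A-W_B)/\partial\beta>0$.*

At $\delta=0$, part (a) and Proposition 1 give Bao and Liu's Lemma 1. Part (b) is their Proposition 2, with welfare defined as above.

### 4.3 Other Motives for Toxic Users

**Proposition 4 (Robustness).** *Let $x<\frac34$. Replace each $E(i,T)$ by any number that is independent of $\beta$ and lies between its baseline value and $1$. Then Lemma 1 and Proposition 1 still hold, with the same thresholds.*

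This covers the claims about non-toxic creation in Bao and Liu's Sections 4.3 and 4.4. In the first, toxic readers gain utility from their own side's toxic posts, which adds likes and removes dislikes. In the second, toxic creators value a dislike at $-\omega$ instead of $\omega$. Each change weakly raises $E(i,T)$, keeps it at most $1$, and leaves $E(i,NT)$ unchanged.

## 5 Conclusion

In the baseline model, the three regions follow from two facts. Moderation raises reach whenever fewer than three quarters of users are toxic, and civil creators respond to reach according to the sign of their expected engagement. The proof uses the model's linear reach function and uniform shocks. We do not treat nonlinear reach, personalization or ideologically neutral users.

## Appendix

Sums without indices run over the four types, whose arguments we suppress.

### A.1 Proof of Lemma 1 and Proposition 1

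*Step 1: Two bounds.* Since $-1\le\omega<0$ and $0\le d\le1$, equation (1) gives
$$\tfrac14-d\le E\le\tfrac12,\qquad\text{so}\qquad |E|\le\tfrac34 . \tag{4}$$
The population mean of $d$ is $\alpha\cdot2\lambda_A\lambda_B+(1-\alpha)x$, and $2\lambda_A\lambda_B\le\frac12$. If $x<\frac34$, this mean is below $\frac34$, so
$$\bar E>-\tfrac12 . \tag{5}$$

*Step 2: Equilibrium.* For $R\in[0,1]$ we have $|SRE|\le1$, so each type posts with probability $(1+SRE)/2$. Equilibria thus correspond to fixed points of the map $R\mapsto1-\frac12\sum\lambda S(1+SRE)$. This map is continuous and sends $[0,1]$ into itself, so it has a fixed point. As $\sum\lambda S=1-\beta x$, the fixed-point equation is
$$\Big(2+\sum\lambda S^2E\Big)R=1+\beta x .$$
The coefficient of $R$ is positive by (4), so the solution is unique. It equals $D$ because $S(T)^2=1-\beta(2-\beta)$. This proves (2).

*Step 3: Reach rises.* The quotient rule gives
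$$D^2R'=xD+2x(1-\beta)(1+\beta x)\bar E_T=x\big[2+\bar E+(2-2\beta-x\beta^2)\bar E_T\big],$$
which is (3). The factor $2-2\beta-x\beta^2$ lies in $[-1,2]$. For $x<\frac34$, bounds (4) and (5) show that the bracket exceeds $2-\frac12-2\cdot\frac34=0$. This proves Lemma 1.

*Step 4: The three regions.* By Step 2, $\partial P_c^*(i,NT)/\partial\beta=\frac12R'E(i,NT)$, which has the sign of $E(i,NT)$. By (1),
$$4E(A,NT)=(1-\omega)(1-2\delta)(\bar\alpha-\alpha),\qquad 4E(B,NT)=(1-\omega)(1+2\delta)(\underline\alpha-\alpha).$$
This gives the two sign identities. Statements (a)–(c) follow because $\underline\alpha\le\bar\alpha$. ∎

### A.2 Proof of Proposition 2

Here $E(i,NT)=\frac14$ and $E(i,T)=-\frac34$, so $\bar E=\frac14-x$ and $\bar E_T=-\frac34$. Formula (3) holds for every $x$, and at $\beta=0$ it gives $R'=x(\frac34-x)/D^2\le0$. Hence $\partial P_c^*(i,NT)/\partial\beta=R'/8\le0$ for both groups. ∎

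### A.3 Proof of Proposition 3

Write $s=1-\beta$. We first show that
$$D>\tfrac32\qquad\text{and}\qquad sR<\tfrac23 . \tag{6}$$
By (2), $D$ is monotone in $\beta$, so it suffices to check the endpoints. At $\beta=0$, $D=2+\bar E>\frac32$. At $\beta=1$, bound (4) gives $E(i,NT)\ge\frac14-\lambda_{-i}\ge-\frac34\lambda_{-i}$, and therefore
$$D=2+\sum_i\lambda(i,NT)E(i,NT)\ge2-\tfrac34\cdot2\lambda_A\lambda_B\ge\tfrac{13}8 .$$
The second claim follows from $sR=(1-\beta)(1+\beta x)/D\le1/D$.

*(a)* We have
$$2\,\frac{\partial[sP_c^*(i,T)]}{\partial\beta}=-1+(s^2R'-2sR)\,E(i,T).$$
By (4), the bracket in (3) is at most $4$, so $0<R'\le4x/D^2<\frac43$. Thus $s^2R'$ and $2sR$ both lie in $[0,\frac43)$. Since $|E|\le\frac34$, the last term is less than $1$ in absolute value.

*(b)* Put $c=(2+\omega)/4>0$ and $k=\alpha(1-\omega)/2\in(0,1]$. By (1),
$$E(i,NT)=c-k\lambda_{-i},\qquad E(i,T)=\tfrac34\omega+k\lambda_i,\qquad E\le c .$$
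The surviving volume $V_i$ of group $i$ satisfies
$$2V_i=\lambda_i-\tfrac{\beta x}2+R\Big[\big(\lambda_i-\tfrac x2\big)E(i,NT)+\tfrac x2s^2E(i,T)\Big].$$
Subtracting gives $V_A-V_B=\delta(1+Rg)$, where $g=c-xk(1-s^2)/2$. Also $V=1-R>0$, since every type posts with probability at least $\frac18$ and $x<1$.

Toxicity costs both groups of readers the same amount, so
$$W_A-W_B=\alpha\,\frac{V_A-V_B}{V}=\alpha\delta\,\frac{1+Rg}{1-R}.$$
As $g'=-xks$, the derivative of this gap has the sign of $R'(1+g)-xksR(1-R)$.

Two estimates finish the proof. First, differentiate $DR=1+\beta x$ and use $\bar E_T=\frac34\omega+\frac k2\ge-\frac34+\frac k2$ together with (6):
$$DR'=x(1+2sR\bar E_T)\ge x\big(1-\tfrac32sR\big)+xksR>xksR .$$
Second, $D\le2+c$ and $k(1-s^2)/2\le\beta$, so
$$D(1-R)=D-1-\beta x\le1+c-\beta x\le1+g .$$
Hence $R'(1+g)\ge DR'(1-R)>xksR(1-R)$. ∎

### A.4 Proof of Proposition 4

Now $-\frac34\le E\le1$, which suffices for Step 2 of A.1. The mean $\bar E$ can only rise, so (5) still holds. In Step 3, the product of a number in $[-1,2]$ and $\bar E_T\in[-\frac34,1]$ is still at least $-\frac32$, so $R'>0$. Step 4 is unchanged. ∎
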